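\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\Lte}{\mathcal{L}_{\mathrm{test}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Universal Generalization Error of\\ Fully Visible Boltzmann Machines}
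\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We compute the Kullback--Leibler generalization error of a fully
connected Boltzmann machine with $N$ binary units, trained by exact,
unregularized maximum likelihood on $D=N/\alpha$ samples. The excess
over the model error is $N\Psi(\alpha)+o(N)$, where $\Psi$ is an
explicit Marchenko--Pastur integral that does not depend on the data
distribution. The data need not come from a Boltzmann machine, and no
mean-field structure is assumed. The law holds for
$\alpha<\kappa^{-2}$, where $\kappa\ge1$ is a concentration constant of
the data. It covers the Ising ferromagnet on $\mathbb Z^d$ at every
temperature above the critical one, all Ising models with couplings of
small spectral norm, and data made of independent patches with
interactions of any order. For weakly correlated patches it holds on
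the whole range $\alpha<1$. We also identify the trained couplings and
show that the small-sample correction of Akaike's criterion for Gaussian
models remains valid. For patch data we obtain the model error, the data
bias, the variance and the optimal number of coupled units explicitly.
\end{abstract}

\medskip\noindent
\textbf{Keywords:} Generalization error; Boltzmann machine; inverse
Ising problem; maximum likelihood; Marchenko--Pastur distribution;
universality; information geometry.

\section{Introduction}

To choose the size of a generative model, one has to know how much
accuracy is lost by fitting it to a finite sample. Kim, Lee, Jo and Baek
\cite{KLJB} studied this loss numerically for restricted Boltzmann
machines, with the two-dimensional Ising model among their data sources.
They wrote the generalization error (GE) as a model error plus a data
error. Kim \cite{Kim} then showed that for e-flat models the data error
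splits further, so that
\begin{equation}
 \mathrm{GE}=\mathrm{ME}+\mathrm{Data\ bias}+\mathrm{Variance}
 \label{eq:three}
\end{equation}
with three non-negative terms. In \cite{Kim} the terms are evaluated for
a Gaussian model on isotropic Gaussian data, by means of the
Marchenko--Pastur law. The fully visible Boltzmann machine \cite{AHS} is
proposed there as the next case to examine.

That case is harder because neither the partition function nor the
maximum likelihood estimator (MLE) has a usable formula. Two questions
arise.
\begin{enumerate}
\item[(Q1)] What is the GE of a Boltzmann machine trained by exact
maximum likelihood when the number $D$ of samples is proportional to the
number $N$ of units?
\item[(Q2)] How is it divided among the terms of (\ref{eq:three}), and
which model size minimizes it?
\end{enumerate}

Classical likelihood theory \cite{Akaike,Portnoy} predicts a data error
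$d/(2D)$ for $d$ parameters, but it requires $D\gg d$. Here
$d=\binom N2$ and $D$ is only of order $\sqrt d$. Sharp results for
logistic regression \cite{SC}, and the replica theory of \cite{KimDD},
concern $d$ proportional to $D$. For the inverse Ising problem with $D$
proportional to $N$, replica calculations are available for
pseudolikelihood and other estimators that avoid the partition function
\cite{BO,AKOX}. Spherical Boltzmann machines are analysed in
\cite{TCMF}. Rigorous free energies such as those of \cite{BS,FW} are
for orthogonally invariant couplings, whereas trained couplings are
implicit functions of binary data. We know of no earlier published
answer to (Q1), even for uniformly distributed data. Our contributions
are as follows.

\paragraph{(i) A universal learning curve.}
Let $N/D\to\alpha$. Theorem~\ref{thm:main} shows that
$\mathrm{GE}=\mathrm{ME}+N\Psi(\alpha)+o(N)$, where
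\begin{equation}
 \Psi(\alpha)=\frac12\int\Big(\frac1\lambda+\log\lambda-1\Big)
 p_{\mathrm{MP}}(\lambda;\alpha)\,d\lambda
 =\frac12\Big[\frac{\alpha}{1-\alpha}-1
 -\frac{1-\alpha}{\alpha}\log(1-\alpha)\Big]
 \label{eq:Psi}
\end{equation}
and $p_{\mathrm{MP}}$ is the Marchenko--Pastur density. The same curve
governs lattice data, densely coupled data and data outside the model.
The classical prediction is the first term of
$\Psi(\alpha)=\alpha/4+5\alpha^2/12+\cdots$. At $\alpha=1/2$ it is too
small by a factor of about $2.8$.

\paragraph{(ii) The trained couplings.}
Let $\Sigma$ and $\hS$ be the true and empirical covariances, and let
$J^0$ be the couplings learned from infinitely many samples. Off the
diagonal, the MLE equals $J^0+\Sigma^{-1}-\hS^{-1}$ up to $o(N)$ in
trace norm. Its sampling error is thus that of a Gaussian precision
matrix, even when the Gaussian approximation to $J^0$ is wrong.

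\paragraph{(iii) The three components and the optimal size.}
For data made of independent patches, Theorem~\ref{thm:patch} evaluates
each term of (\ref{eq:three}). All three can be of order $N$.
Corollary~\ref{cor:size} gives the optimal number of coupled units.

\medskip
Section~\ref{sec:prelim} sets out the assumptions and
Section~\ref{sec:main} states the main theorem, which is proved in
Sections~\ref{sec:cand} and~\ref{sec:mle}. Section~\ref{sec:ex} verifies
the assumptions in examples, and Section~\ref{sec:patch} treats (Q2).
Sections~\ref{sec:it} and~\ref{sec:disc} discuss the meaning and the
limits of the results.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $|v|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_*$
for the spectral, Frobenius and trace norms. The matrix $\off A$ is $A$
with its diagonal set to zero. For symmetric $A$, both $|A|$ and
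$\sgn A$ are defined spectrally. Restrictions $v_S$ and $A_{SS}$ are
padded with zeros when necessary. The density of $\mathcal N(0,A)$ is
$\phi_A$, and $\phi_\rho=\phi_{\rho I}$. A random vector $X$ is
\emph{$s$-subgaussian} if $\E e^{v\cdot X}\le e^{s^2|v|^2/2}$ for all
$v$. The map $\clip_b$ truncates each coordinate to $[-b,b]$. We put
$\cI(\rho)=\rho-1-\log\rho$. Constants $c,C>0$ do not depend on $N$ and
may change from line to line.

\subsection{Generalization error of a Boltzmann machine}

For a symmetric matrix $J$ with zero diagonal, let
\[
 Q_J(x)=\exp\big(\tfrac12x^\top Jx-\Phi(J)\big),\qquad x\in\{\pm1\}^N .
\]
The data $x_1,\dots,x_D$ are independent with law $P=P_N$, where
$P(x)=P(-x)$. Put
\[
 \Sigma=\E_P\,xx^\top,\qquad \hS=\frac1D\sum_jx_jx_j^\top,\qquad
 \xi_j=\Sigma^{-1/2}x_j,\qquad W=\frac1D\sum_j\xi_j\xi_j^\top .
\]
The training and test losses are
\[
 \Ltr(J)=\Phi(J)-\tfrac12\tr J\hS,\qquad
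 \Lte(J)=\Phi(J)-\tfrac12\tr J\Sigma .
\]
The MLE $\hat J$ minimizes $\Ltr$. The m-projection $Q^0=Q_{J^0}$ of $P$
minimizes $\Lte$ and has covariance $\Sigma$. With
$\mathrm{ME}=\KL(P\|Q^0)$, the Pythagorean identity reads
\begin{equation}
 \KL(P\|Q_J)=\mathrm{ME}+\KL(Q^0\|Q_J)
 =\mathrm{ME}+\Lte(J)-\Lte(J^0).
 \label{eq:pyth}
\end{equation}
Let $\langle\cdot\rangle$ denote the average over datasets. The
e-mixture of the trained models is $\bar Q=Q_{\langle\hat J\rangle}$.
The other terms of (\ref{eq:three}) are
$\mathrm{GE}=\langle\KL(P\|Q_{\hat J})\rangle$,
$\mathrm{Data\ bias}=\KL(Q^0\|\bar Q)$ and
$\mathrm{Variance}=\langle\KL(\bar Q\|Q_{\hat J})\rangle$.

\subsection{Assumptions on the data}

Let $x^i$ be $x$ with coordinate $i$ flipped, and let
$|\nabla^+F|^2(x)=\sum_i(F(x)-F(x^i))_+^2$. We assume the following for
both $R=P$ and $R=Q^0$, with $L$ and $\omega$ independent of $N$.
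\begin{enumerate}
\item[(A1)] The projection $Q^0$ exists and $\|J^0\|\le L$.
\item[(A2)] The modified logarithmic Sobolev inequality
$\mathrm{Ent}_R(e^F)\le L\,\E_R[e^F|\nabla^+F|^2]$ holds for all $F$.
\item[(A3)] For all $y\in[-1,1]^N$ and $0<\lambda\le1$,
\[
 \Big|\log\E_R\,e^{\lambda x^\top\Sigma^{-1}y}
 -\tfrac12\lambda^2y^\top\Sigma^{-1}y\Big|\le\omega(\lambda)\lambda^2N,
 \qquad\text{where }\lim_{\lambda\downarrow0}\omega(\lambda)=0 .
\]
\end{enumerate}
Condition (A3) says that linear response is accurate for weak fields.
With $z=\Sigma^{-1/2}x$, let $\kappa\ge1$ be the smallest constant such
that, for all $N$, all $u\in\R^N$, all $\rho>0$ and both $R$,
\begin{equation}
 \E_R\,e^{u\cdot z}\le e^{\kappa|u|^2/2},\qquad
 \E_{Q^0}\frac{\phi_\rho(z)}{\phi_1(z)}\le e^{\kappa N\cI(\rho)/2}.
 \label{eq:kappa}
\end{equation}
We check in (F2) below that $\kappa$ is finite. For uniform data,
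$\kappa=1$.

\subsection{Standard tools}

\paragraph{(F1) Concentration \cite{BLM}.}
Inequality (A2) passes to product measures with the same $L$. It gives
$\Var F\le2L\,\E|\nabla^+F|^2$. If $|\nabla^+F|^2\le v$ everywhere,
Herbst's argument gives $\log\E e^{t(F-\E F)}\le Lvt^2$ for $t\ge0$.
Hence, under $P$ and $Q^0$, the vector $x$ is $C$-subgaussian and
$\Var(x^\top Ax)\le C\|A\|_F^2$.

\paragraph{(F2) Hubbard--Stratonovich field (see \cite{BB}).}
Let $x\sim Q_J$ and $A=J+tI\succ0$. Put $h=Ax+A^{1/2}g$ with $g$
standard Gaussian. Given $h$, the spins are independent with means
$\tanh h_i$. For $J=J^0$ and $t=L+1$ we have $\max_i\E h_i^2\le C$, so
$\Sigma\succeq\diag(\E\operatorname{sech}^2h_i)\succeq cI$. In
particular $|z|^2\le CN$ on the cube, and the first inequality in
(\ref{eq:kappa}) holds with a finite constant. For the second, write
\begin{equation}
 \E_{Q^0}\frac{\phi_\rho(z)}{\phi_1(z)}
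 =e^{-N\cI(1/\rho)/2}\,\E_{Q^0}e^{(1-1/\rho)(|z|^2-N)/2}.
 \label{eq:radial}
\end{equation}
Use (F1) for $\rho\in[1/2,2]$, the bound $|z|^2\le CN$ for $\rho>2$, and
$\phi_\rho/\phi_1\le\rho^{-N/2}$ for $\rho<1/2$. Thus $\kappa\le C(L)$.

\paragraph{(F3) The sample covariance.}
Let $N/D\to\alpha\in(0,1)$. By (F1) and \cite{BZ}, the spectral
distribution of $W$ converges to the Marchenko--Pastur law. Theorem~1.5
of \cite{CT} gives $\liminf\E\lambda_{\min}(W)\ge(1-\sqrt\alpha)^2$. It
requires that squared linear forms of $\xi_j$ be uniformly integrable
and that squared norms of projections concentrate as their rank grows,
and both follow from (F1). As $\lambda_{\min}(W)$ is bounded, the two
results give $\lambda_{\min}(W)\to(1-\sqrt\alpha)^2$ in probability.
Together with subgaussian covariance estimates and a union bound
\cite{Ver}, this shows that with probability tending to one, for each
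fixed $\delta\in(0,1)$,
\[
 cI\preceq W\preceq CI,\qquad \tr J^0(\hS-\Sigma)=o(N),\qquad
 \max_{|S|\le\delta N}\|(\hS-\Sigma)_{SS}\|
 \le C\sqrt{\delta\log(e/\delta)} .
\]

\paragraph{(F4) Clipping.}
If $G\sim\mathcal N(0,A)$, the Gaussian Poincar\'e inequality gives
\[
 \Cov(G-\clip_bG)\preceq\|A\|\diag\big(\Pr(|G_i|>b)\big)
 \preceq b^{-2}\|A\|\diag(A_{ii}).
\]

\paragraph{(F5) Convex comparison \cite[Thm.~1.1]{vH}.}
If $X$ is $s$-subgaussian, then $\E f(X)\le\E f(C_0sg)$ for every convex
$f$, where $g$ is standard Gaussian and $C_0$ is universal.

\paragraph{(F6) The best tilt.}
Let $\Lambda(v)=\log\E_\nu e^{v\cdot X}$ for a finitely supported $\nu$,
and let $v$ maximize $\Lambda(v)-s^2|v|^2/2$. Then
$\Lambda(v)\ge s^2|v|^2/2$, and
$\Lambda(v+u)-\Lambda(v)\le s^2v\cdot u+s^2|u|^2/2$ for all $u$. So the
tilted law, proportional to $e^{v\cdot X}\nu$, has mean $s^2v$ and is
$s$-subgaussian after centering.

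\section{The learning curve}
\label{sec:main}

\begin{theorem}[Universal generalization error]
\label{thm:main}
Assume (A1)--(A3), and let $N/D\to\alpha$ with $0<\alpha<\kappa^{-2}$.
There are events of probability tending to one on which $\hat J$ exists
and, uniformly,
\begin{align}
 \KL(P\|Q_{\hat J})&=\mathrm{ME}+N\Psi(\alpha)+o(N),\label{eq:GE}\\
 \Lte(\hat J)-\Ltr(\hat J)&=\frac{N\alpha}{2(1-\alpha)}+o(N),
 \label{eq:gap}\\
 \big\|\hat J-J^0-\off(\Sigma^{-1}-\hS^{-1})\big\|_*&=o(N).
 \label{eq:coupl}
\end{align}
The same statements hold for any estimator whose training loss is within
$o(N)$ of the minimum.
\end{theorem}

The MLE fails to exist with positive probability at every $N$, so
averages over datasets must be conditioned. From now on
$\langle\cdot\rangle$ is conditional on the event that $\hat J$ exists,
$cI\preceq W\preceq CI$, and the three remainders above are at most
$\delta_NN$ in absolute value. Here $\delta_N\to0$ slowly enough that
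this event has probability tending to one. Then (\ref{eq:GE}) becomes
\[
 \boxed{\ \mathrm{Data\ bias}+\mathrm{Variance}=N\Psi(\alpha)+o(N).\ }
\]

\begin{remark}[Mean-field inversion]
The mean-field estimator $-\off\hS^{-1}$ \cite{KR,BO} differs from the
expression in (\ref{eq:coupl}) by the deterministic matrix
$J^0+\off\Sigma^{-1}$. This matrix need not be small. For the Ising
chain with coupling $\beta$, its nearest-neighbour entries are
$\beta-\frac12\sinh2\beta$. The small-correlation expansion of Sessak
and Monasson \cite{SM}, which adds local corrections to $-\hS^{-1}$, is
a heuristic precursor of (\ref{eq:coupl}).
\end{remark}

\begin{remark}[Fitted biases]
Equations (\ref{eq:GE}) and (\ref{eq:gap}) are unchanged if external
fields are also fitted. Apply the theorem to the $N+1$ spins
$(\sigma_j,\sigma_jx_j)$, where the $\sigma_j$ are independent fair
signs.
\end{remark}

The proof studies the candidate $J^*=J^0+\off(\Sigma^{-1}-\hS^{-1})$.
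For a configuration $y\in\{\pm1\}^N$ we write $z=\Sigma^{-1/2}y$. Then
\begin{equation}
 Q^*(y):=Q_{J^*}(y)=\frac{Q^0(y)}{Z^*}\,\frac{\phi_W(z)}{\phi_1(z)},
 \qquad Z^*=\E_{Q^0}\frac{\phi_W(z)}{\phi_1(z)} .
 \label{eq:Qstar}
\end{equation}
Section~\ref{sec:cand} shows that $\log Z^*=o(N)$ and that a measure
close to $Q^*$ has covariance close to $\hS$. This does not yet locate
the MLE, because a change of $J$ of rank one can change $\Phi$ by an
amount of order $N$. Section~\ref{sec:mle} controls all directions.

\section{Analysis of the candidate}
\label{sec:cand}

In this section $\eta(\lambda)$ denotes a function that tends to zero as
$\lambda\downarrow0$ and may change from line to line.

\begin{proposition}
\label{prop:cand}
Under the hypotheses of Theorem~\ref{thm:main} there are events
$\Omega_N$, of probability tending to one, with the following property.
Along every sequence of datasets in $\Omega_N$, the conclusions of (F3)
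hold, $\log Z^*=o(N)$, and there are probability measures $\nu$ on
$\{\pm1\}^N$ such that:
\begin{enumerate}
\item[(a)] $\nu\le e^{o(N)}Q^*$;
\item[(b)] $\|\E_{\nu'}yy^\top-\hS\|_*=o(N)$ uniformly over probability
measures $\nu'\le2\nu$;
\item[(c)] for each fixed small $\lambda$ with $1/\lambda\in\mathbb N$,
uniformly in $v$,
\[
 \log\E_\nu e^{v\cdot y}\le C_1|v|^2/\lambda+\eta(\lambda)\lambda^2N+o(N).
\]
\end{enumerate}
\end{proposition}

The starting point is that $\phi_W$ is the density of
$D^{-1/2}\sum_ja_j\xi_j$ for a standard Gaussian $a\in\R^D$. We treat
$a$ as a second family of spins and compute two moments, as is done for
invariant couplings in \cite{BS}. Passing to Gaussian data through a
central limit theorem for linear forms follows the Lindeberg approach to
universality; compare \cite{MS}.

\subsection{Smoothing and Gaussian replacement}

Fix $\tau\in(0,1)$. Constants may depend on $\tau$ until
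Section~\ref{sec:overlap}. Let $g$ be standard Gaussian in $\R^N$, and
let $n$ have independent coordinates with density
$(T/\pi)\operatorname{sech}(Tt)$. Let $k$ be the density of
$\sqrt\tau g+\Sigma^{1/2}n$, and define
\[
 \Xi(a)=\sqrt{\frac{1-\tau}{D}}\sum_ja_j\xi_j,\qquad
 w(y,a)=\frac{k(z-\Xi(a))}{\phi_1(z)} .
\]

\begin{lemma}
\label{lem:swap}
Let $T=T_N\to\infty$ slowly enough. Uniformly in $r,r'\in\R^N$ and
$a,a'\in[-T,T]^D$, the expectation $\E[k(r-\Xi(a))\,k(r'-\Xi(a'))]$
changes by a factor $e^{o(N)}$ when the $\xi_j$ are replaced by
independent standard Gaussian vectors.
\end{lemma}

\begin{proof}
It suffices to treat a fixed $T$. Let $p$ be the density of $n$. Up to a
constant, $k$ is an average of translates of $p\circ\Sigma^{-1/2}$. We
replace one sample at a time. With $b=\Sigma^{-1}x$, it is enough to
show that
\[
 \E\,\frac{p(r-tb/\sqrt D)\;p(r'-t'b/\sqrt D)}{p(r)\,p(r')}
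\]
changes by a factor $1+o(1)$ when $x\sim P$ is replaced by
$x\sim\mathcal N(0,\Sigma)$, uniformly in $r,r'$ and $|t|,|t'|\le T$.

The function $\log p$ is a sum of concave functions of one variable,
whose first three derivatives are bounded. So the logarithm of the
integrand equals
\[
 \frac{v\cdot b}{\sqrt D}-\frac1{2D}\sum_id_ib_i^2
 +O\Big(D^{-3/2}\sum_i|b_i|^3\Big)
\]
with bounded deterministic $v_i,d_i$, and it is at most
$v\cdot b/\sqrt D$. By (F1), the integrand is bounded in $L^2$, the
second term has variance $o(1)$, and the third has mean $o(1)$. By (A3),
under either law the expectation is
\[
 \exp\Big(\frac{v^\top\Sigma^{-1}v}{2D}
 -\frac1{2D}\sum_id_i(\Sigma^{-1})_{ii}\Big)+o(1),
\]
which is bounded away from zero.
\end{proof}

Taking $a'=0$ covers a single factor. Since $T\to\infty$, we have
$\E|n|^2=o(N)$, and $\E e^{v\cdot n}=e^{o(N)}$ whenever
$\|v\|_\infty\le C$. The latter bound will apply because
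$z\cdot\Sigma^{1/2}n=y\cdot n$.

\subsection{First and second moments}

Let $Z=\E_{y,a}w(y,a)$, where $y\sim Q^0$ and $a\sim\mathcal N(0,I_D)$.
Put $W_\tau=(1-\tau)W+\tau I$. Integrating out $a$ and $g$, and applying
Jensen's inequality in $n$, we get
\begin{equation}
 Z\ge e^{-o(N)}\,\E_{Q^0}\big[\phi_{W_\tau}(z)/\phi_1(z)\big].
 \label{eq:jensen}
\end{equation}

\begin{lemma}
\label{lem:first}
$\E Z\le e^{o(N)}$.
\end{lemma}

\begin{proof}
Since $w\le e^{CN}$, the region $|a|^2>TD$ contributes $o(1)$. Outside
it, the set $H=\{j:|a_j|>T\}$ has at most $D/T$ elements, so there are
$e^{o(N)}$ possibilities for $H$. Fix one and put
\[
 \rho_0=|a_{H^c}|^2/D,\qquad t=|a_H|^2/D,\qquad
 \rho=(1-\tau)\rho_0+\tau,\qquad \rho'=\rho+\kappa t .
\]
Lemma~\ref{lem:swap}, applied to the samples outside $H$, gives
\[
 \E\,k(z-\Xi(a))\le e^{o(N)}\,\E\,\phi_\rho(z-\Xi(a_H)-\Sigma^{1/2}n).
\]
Insert the bound $-|v|^2/(2\rho)\le-z\cdot v/\rho'+\rho|z|^2/(2\rho'^2)$,
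and use the first inequality in (\ref{eq:kappa}) for the samples in $H$.
The right side is then at most
$e^{o(N)}(\rho'/\rho)^{N/2}\phi_{\rho'}(z)$. The second inequality in
(\ref{eq:kappa}) gives
\[
 \frac2N\log\E\,\E_yw(y,a)
 \le\log\frac{\rho'}\rho+\kappa\cI(\rho')+o(1)
 \le\kappa\cI(\rho_0)+\kappa^2t+o(1).
\]
The last step holds because $\log+\kappa\cI$ has derivative at most
$\kappa$, and $\cI(\rho)\le\cI(\rho_0)$.

Now integrate this bound over all $a$. The coordinates in $H$ give
$(1-\kappa^2N/D)^{-|H|/2}=e^{o(N)}$, because $\alpha\kappa^2<1$. The
others give
\[
 e^{o(N)}\int_0^\infty\rho_0^{(D-|H|-\kappa N)/2-1}
 e^{-(D-\kappa N)(\rho_0-1)/2}\,d\rho_0=e^{o(N)}
\]
by Stirling's formula.
\end{proof}

Let $\mathcal S$ be the set of pairs $(y,a)$ with
\[
 \|a\|_\infty\le T,\qquad \big||a|^2-D\big|\le\delta'_NN,\qquad
 \big||z|^2-N\big|\le\delta'_NN .
\]
If $\delta'_N\to0$ slowly enough, $\mathcal S$ has probability
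$e^{-o(N)}$, by (F1) and the law of large numbers for truncated
Gaussians. Let $Z_\circ=\E_{y,a}[w1_{\mathcal S}]$. Let $\mu$ be the
probability measure on pairs $(y,a)$ with density
$w1_{\mathcal S}/Z_\circ$ relative to $Q^0\otimes\mathcal N(0,I_D)$.

\begin{lemma}
\label{lem:second}
We have $\E Z_\circ\ge e^{-o(N)}$. For each fixed small $\lambda\ge0$,
\[
 \E\big[Z_\circ^2\,\E_{\mu\otimes\mu}e^{\lambda a\cdot a'}\big]
 \le\exp\big(\tfrac12D\lambda^2+\eta(\lambda)\lambda^2N+o(N)\big),
\]
where $\eta$ and the range of $\lambda$ do not depend on $\tau$.
\end{lemma}

\begin{proof}
On $\mathcal S$, Lemma~\ref{lem:swap} and Jensen's inequality in $n$
give $\E w\ge e^{-o(N)}$. This proves the first claim.

Take two points of $\mathcal S$. Let $q$ be the cosine of the angle
between $a$ and $a'$, let $r$ be that between $z$ and $z'$, and put
$\tilde q=(1-\tau)q$. For Gaussian $\xi_j$, the pair
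$(\Xi(a)+\sqrt\tau g,\ \Xi(a')+\sqrt\tau g')$ has independent
coordinates with covariance
$\big(\begin{smallmatrix}1&\tilde q\\ \tilde q&1\end{smallmatrix}\big)+o(1)$.
Bounding its log-density by the tangent plane at $(z,z')$ shows that
$n$ and $n'$ contribute a factor of at most $e^{o(N)}$. By
Lemma~\ref{lem:swap},
\begin{equation}
 \E[w(y,a)w(y',a')]\le e^{o(N)}(1-\tilde q^2)^{-N/2}
 \exp\Big(N\,\frac{\tilde qr-\tilde q^2}{1-\tilde q^2}\Big).
 \label{eq:pair}
\end{equation}
For independent Gaussian $a,a'$, the density of $q$ is
$e^{o(N)}(1-q^2)^{(D-3)/2}$. On $\mathcal S$ we have $a\cdot a'=Dq+o(N)$
and $z\cdot z'=Nr+o(N)$.

Since $|r|\le1$,
\[
 \frac{\tilde qr-\tilde q^2}{1-\tilde q^2}
 =\tilde qr-\tilde q^2\,\frac{1-\tilde qr}{1-\tilde q^2}
 \le\tilde qr-\frac{\tilde q^2}2 .
\]
After averaging over $y$ with (\ref{eq:kappa}), the total exponent at
$q$ is at most $\lambda Dq-(D-\kappa N)q^2/2+o(N)$. Hence the range
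$|q|\ge C\lambda$ contributes at most $e^{o(N)}$, with $C$ independent
of $\tau$.

For $|q|\le C\lambda$, average (\ref{eq:pair}) over $y$ using (A3)
instead. Up to $\eta(\lambda)\lambda^2N+o(N)$, the exponent is at most
\[
 \lambda Dq-\tfrac12Dq^2
 +N\big(\tfrac12\tilde q^2-\tilde q^2+\tfrac12\tilde q^2\big)
 \le\tfrac12D\lambda^2 .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:lower}
With probability tending to one, $\log Z_\circ\ge-o(N)$.
\end{lemma}

\begin{proof}
Consider $F=\max(\log Z_\circ,-N)$ as a function of the $ND$ data spins.
We claim that $|\nabla^+F|^2\le CN$. Only datasets with
$\log Z_\circ>-N$ matter.

The function $V=-\log k$ is even and convex, and
$\nabla^2V\preceq I/\tau$. Hence $|\nabla V|^2\le2(V-V(0))/\tau$, where
$V(0)\ge-CN$. Evaluate $V$ at $z-\Xi(a)$. Since
$\log Z_\circ\le\E_\mu\log w$, we have $\E_\mu V\le CN$, and so
$\E_\mu|\nabla V|^2\le CN$. By Jensen's inequality, flipping spin $i$ of
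sample $j$ lowers $\log Z_\circ$ by at most
\[
 C\,\E_\mu\Big[\frac{|a_j|\,|(\Sigma^{-1/2}\nabla V)_i|}{\sqrt D}
 +\frac{a_j^2}D\Big].
\]
Squaring and summing over $i$ and $j$ proves the claim.

By Lemma~\ref{lem:second} with $\lambda=0$ and the Paley--Zygmund
inequality, $F\ge-o(N)$ with probability at least $e^{-o(N)}$. The upper
tail bound in (F1) forces $\E F\ge-o(N)$. Finally, $\Var F\le CN$.
\end{proof}

\subsection{From the overlap to the covariance}
\label{sec:overlap}

\begin{proof}[Proof of Proposition~\ref{prop:cand}]
Apply Markov's inequality in Lemmas~\ref{lem:first}
and~\ref{lem:second}, and let $\tau=\tau_N\to0$ slowly. A diagonal
argument gives events $\Omega_N$ on which (F3) and (\ref{eq:jensen})
hold, $Z\le e^{o(N)}$, $Z_\circ\ge e^{-o(N)}$, and
\begin{equation}
 \log\E_{\mu\otimes\mu}e^{\lambda a\cdot a'}
 \le\tfrac12D\lambda^2+\eta(\lambda)\lambda^2N+o(N)
 \label{eq:overlap}
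\end{equation}
for each $\lambda$ as in (c). On the cube,
$\phi_{W_\tau}(z)=e^{o(N)}\phi_W(z)$. So (\ref{eq:jensen}) gives
$Z^*\le e^{o(N)}$. The rest of the argument is deterministic.

\emph{Step 1: the law of $a$.}
Let $f(u)=\sum_\gamma c_\gamma u^\gamma$ be entire on $\mathbb C^D$. Its
Bargmann norm \cite{Bar} is given by
$\|f\|^2=\sum_\gamma\gamma!\,|c_\gamma|^2=\pi^{-D}\int|f|^2e^{-|u|^2}$.
The Cauchy--Schwarz inequality gives
$|\E f(\sqrt\lambda a)|^2\le\|f\|^2\,\E e^{\lambda a\cdot a'}$. Take
$f(u)=\exp(u^\top Bu/2+h\cdot u/\sqrt\lambda)$, with $B$ real symmetric,
$\|B\|<1$ and $h$ real. Evaluating the Gaussian integral yields
\begin{equation}
 2\log\E e^{\lambda a^\top Ba/2+h\cdot a}
 \le\log\E e^{\lambda a\cdot a'}-\tfrac12\log\det(I-B^2)
 +\lambda^{-1}h^\top(I-B)^{-1}h .
 \label{eq:fock}
\end{equation}
Choose $B=\lambda I$. Since $|a|^2=D+o(N)$, the terms of order
$D\lambda^2$ cancel against (\ref{eq:overlap}), and
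\begin{equation}
 \log\E_\mu e^{h\cdot a}\le|h|^2/\lambda+\eta(\lambda)\lambda^2N+o(N).
 \label{eq:sg}
\end{equation}

Next let $\mu'\le4\mu$ be a probability measure. It also satisfies
(\ref{eq:overlap}). Put $M=\E_{\mu'}aa^\top$. Apply (\ref{eq:fock}) to
$\mu'$ with $h=0$ and $B=\lambda(I+t\sgn(M-I))$, where $0<t<1$. Jensen's
inequality on the left gives
$t\|M-I\|_*\le t^2D/2+\eta(\lambda)N+o(N)$. Let $\lambda\to0$ and then
$t\to0$ to obtain
\begin{equation}
 \|\E_{\mu'}aa^\top-I\|_*=o(N).
 \label{eq:cova}
\end{equation}

\emph{Step 2: the noise is negligible.}
Extend $\mu$ to $(y,a,g,n)$ by drawing $(g,n)$ conditionally on
$\sqrt\tau g+\Sigma^{1/2}n=z-\Xi(a)$. Thus
\begin{equation}
 y=u+\sqrt\tau\,\Sigma^{1/2}g+\Sigma n,\qquad
 u:=\Sigma^{1/2}\Xi(a)=\sqrt{\frac{1-\tau}D}\sum_ja_jx_j .
 \label{eq:yu}
\end{equation}
The linear map $a\mapsto u$ has bounded norm. Let $\mathcal B$ be an
event concerning $(g,n)$. Drop the restriction to $\mathcal S$ and
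integrate out $a$. Since $\phi_{(1-\tau)W}\le e^{CN}$, this gives
$\mu(\mathcal B)\le e^{CN}\Pr(\mathcal B)$. So with $\mu$-probability
tending to one, $|g|^2\le CN$ and $\|n\|_1\le CN/T$. In that case
(\ref{eq:yu}) also gives $|n|^2\le CN$.

The set $H=\{i:|u_i|>\sqrt T\}$ has at most $CN/T$ elements. By
(\ref{eq:sg}), for each $\delta>0$ and uniformly over unit vectors $e$,
we have $\mu(e\cdot u>\delta\sqrt N)\le e^{-c(\delta)N}$ for large $N$.
There are $e^{o(N)}$ possible sets $H$, and the unit sphere of each
$\R^H$ has a $1/2$-net of size $e^{o(N)}$. Hence $|u_H|=o(\sqrt N)$ in
$\mu$-probability. Taking the inner product of (\ref{eq:yu}) with $n$,
\[
 c|n|^2\le(1+\sqrt T)\|n\|_1+|n|\,|u_H|+C\sqrt\tau\,|n|\,|g|=o(N).
\]

\emph{Step 3: the measure $\nu$.}
Condition $\mu$ on an event of probability at least $1/2$ on which
$|g|^2\le CN$ and $|n|^2=o(N)$. Let $\nu$ be the resulting law of $y$.
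On this event $|y-u|=o(\sqrt N)$. Any $\nu'\le2\nu$ lifts to a measure
$\mu'\le4\mu$ carried by the event, so (\ref{eq:cova}) gives (b).
Similarly, (\ref{eq:sg}) gives (c). Finally, integrating out $a$ and $g$
without restriction,
\[
 \nu(y)\le\frac{2Q^0(y)}{Z_\circ\,\phi_1(z)}
 \sup_{|n|^2=o(N)}\phi_{W_\tau}(z-\Sigma^{1/2}n)
 \le e^{o(N)}Z^*Q^*(y).
\]
This proves (a). Summing over $y$ gives $Z^*\ge e^{-o(N)}$.
\end{proof}

\section{From the candidate to the maximum likelihood estimator}
\label{sec:mle}

Fix a sequence of datasets in $\Omega_N$, and note that $\|J^*\|\le C$.
Throughout this section $\Delta=\Delta_N$ is symmetric with zero
diagonal, and $f(y)=\frac12y^\top\Delta y$. Then
\begin{equation}
 \Ltr(J^*+\Delta)-\Ltr(J^*)=\log\E_{Q^*}e^f-\tfrac12\tr\Delta\hS .
 \label{eq:diff}
\end{equation}
We need lower bounds on this difference with no control of $\|\Delta\|$.

\subsection{Matching moments in an unbounded direction}

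The first lemma is a measure decomposition in the spirit of
\cite{Eldan}. Its point is that the means are small even after
multiplication by the subgaussian constant. This is where we use the
sharp coefficient $\frac12D\lambda^2$ in (\ref{eq:overlap}).

\begin{lemma}
\label{lem:dec}
For each $\gamma>0$ there is $s\ge1$ such that, for large $N$, some
probability measure $\nu'\le2\nu$ is a finite mixture of laws of the
following kind: the mean $m$ satisfies $s^2|m|^2\le\gamma N$, and $y-m$
is $s$-subgaussian.
\end{lemma}

\begin{proof}
Take $s^2=4C_1/\lambda$, and apply (F6) to any probability measure
bounded by $2\nu$. Proposition~\ref{prop:cand}(c) gives
$s^2|v|^2/4\le\eta(\lambda)\lambda^2N+o(N)$. The tilted law has mean
$m=s^2v$, so $s^2|m|^2\le64C_1^2\eta(\lambda)N+o(N)$. For small
$\lambda$ it is of the required kind.

The laws of this kind form a compact set in finite dimension. Choose
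$\nu'$ in their convex hull with $t\nu'\le\nu$ and $t$ maximal. If
$t<1/2$, then $(\nu-t\nu')/(1-t)\le2\nu$. Its best tilt is another such
law with the same support, and adding a small multiple of it would
increase $t$. Hence $t\ge1/2$.
\end{proof}

Suppose that $\|\Delta\|_*\le CN$, and put $K=|\Delta|$. We call a
sequence of sets $S$ \emph{exceptional} if $|S|=o(N)$ and
\[
 \lim_{M\to\infty}\limsup_{N\to\infty}\frac1N
 \sum_{i\notin S}K_{ii}1_{\{K_{ii}>M\}}=0 .
\]
Such sets exist along a subsequence. Indeed, pass to a subsequence on
which the empirical law of the $K_{ii}$ converges, and take
$S=\{i:K_{ii}>M_N\}$ with $M_N\to\infty$ slowly.

Given $S$, a sequence of symmetric matrices $\Gamma$ is
\emph{admissible} if
\[
 cI\preceq\Gamma\preceq CI,\qquad \|\Gamma-\hS\|_*=o(N),\qquad
 \Gamma_{SS}=\E\zeta\zeta^\top
\]
for some $C$-subgaussian random vector $\zeta\in[-1,1]^S$.

\begin{lemma}
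\label{lem:match}
If $S$ is exceptional and $\Gamma$ is admissible, then
$\log\E_{Q^*}e^f\ge\frac12\tr\Delta\Gamma-o(N)$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Choose $M\ge1$ so that, for large $N$, the set
$S_1=\{i\notin S:K_{ii}>M\}$ satisfies
$|S_1|\le\sum_{i\in S_1}K_{ii}\le\delta N$. Let $S_2$ be the complement
of $S\cup S_1$. Then choose $\gamma$ small in terms of $\delta$ and $M$,
and put $b=\gamma^{1/4}$. Let $y\sim\nu'$ be as in Lemma~\ref{lem:dec},
let $m$ be the mean of its random mixture component, and set
$\tilde y=y-m$. Take $\zeta$ independent of these. Write
$|v|_K^2=v^\top Kv$. Below, $C$ does not depend on $\delta$, $M$,
$\gamma$ or $s$.

\emph{Step 1: a real vector with covariance $\Gamma$.}
We have $\Cov\tilde y\preceq\E yy^\top$. By
Proposition~\ref{prop:cand}(b), only $o(N)$ eigenvalues of
$\Cov(\Gamma^{-1/2}\tilde y)$ exceed $1+\gamma$. Let $\Pi$ project onto
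the vectors orthogonal both to the corresponding eigenvectors and to
$\Gamma^{1/2}\R^S$. Then $I-\Pi$ has rank $o(N)$. Define
\[
 Y^*=(1+\gamma)^{-1/2}\,\Gamma^{1/2}\Pi\Gamma^{-1/2}\tilde y
 +\Gamma_{\cdot S}\Gamma_{SS}^{-1}\zeta+G .
\]
The first term has covariance at most $\Gamma^{1/2}\Pi\Gamma^{1/2}$, and
the second at most $\Gamma^{1/2}(I-\Pi)\Gamma^{1/2}$. So we can choose an
independent centered Gaussian $G$ such that $\Cov Y^*=\Gamma$ exactly.
Then $Y^*_S=\zeta$, and
\[
 Y^*=(1+\gamma)^{-1/2}\tilde y+X+G,
\]
where $X$ is the image of $(\tilde y,\zeta)$ under a linear map of
bounded norm and rank $o(N)$. In particular $\E|X|^2=o(N)$. Since
$\E|\tilde y|^2\ge(1-\gamma)N$, we get $\tr\Cov G\le2\gamma N+o(N)$.
Also $\Cov G\preceq\Gamma$.

\emph{Step 2: moving into the solid cube.}
Let $u\in[-b,b]^{S_2}$ minimize $|X_{S_2}-u|_K^2$. This is a bounded
representation in the manner of Kashin \cite{LV}. The minimum is a
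convex function of the subgaussian vector $(\tilde y,\zeta)$. By (F5),
its mean is at most the corresponding mean for a Gaussian $X$, whose
covariance has norm $O(s^2)$ and trace $o(N)$. Clipping that Gaussian
and using (F4) gives $\E|X_{S_2}-u|_K^2=o(N)$.

Define $Y\in[-1,1]^N$ by $Y_S=\zeta$, $Y_{S_1}=0$ and
\[
 Y_i=\frac1{1+2b}\Big(\frac{(1+\gamma)^{-1/2}\,\tilde y_i}{1+|m_i|}
 +u_i+\clip_bG_i\Big),\qquad i\in S_2 .
\]
The difference $Y^*-Y$ is a sum of five errors. Their mean squared
$K$-norms are bounded as follows.
\begin{itemize}
\item Discarding $S_1$ costs at most $\|\Gamma\|\delta N$.
\item The factor $(1+2b)^{-1}$ costs at most $Cb^2N$.
\item The factors $(1+|m_i|)^{-1}$ cost at most
$s^2\sum_{i\in S_2}K_{ii}\E m_i^2\le M\gamma N$, because $\tilde y$ has
covariance at most $s^2I$ in each mixture component.
\item Replacing $X$ by $u$ costs $o(N)$.
\item Clipping $G$ costs at most $CM\gamma N/b^2+o(N)$, by (F4).
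\end{itemize}
For small $\gamma$ and large $N$, therefore,
$\E|Y^*-Y|_K^2\le C\delta N$. We also have $\E|Y^*|_K^2\le CN$ and
$|v^\top\Delta v'|\le|v|_K|v'|_K$. It follows that
$\E f(Y)\ge\frac12\tr\Delta\Gamma-C\sqrt\delta N$.

\emph{Step 3: rounding.}
Given all the variables above, draw independent signs $\hat Y_i$ with
means $Y_i$. Since $\Delta$ has zero diagonal, $\E f(\hat Y)=\E f(Y)$.
The expected Hamming distance between $\hat Y$ and $y$ is
$\frac12\E\|Y-y\|_1\le C\delta N$. So their entropies differ by at most
$C\delta\log(1/\delta)N$. Their expected values of $\log Q^*$ differ by
at most $C\sqrt\delta N$, because $\|J^*\|\le C$. By
Proposition~\ref{prop:cand}(a), the law of $\hat Y$ has relative entropy
at most $C\sqrt\delta N+o(N)$ with respect to $Q^*$. The Gibbs
variational principle gives
\[
 \log\E_{Q^*}e^f\ge\tfrac12\tr\Delta\Gamma-C\sqrt\delta N-o(N),
\]
and $\delta$ is arbitrary.
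\end{proof}

\subsection{Strict growth of the training loss}

Let $\pi_m$ be the product measure on $\{\pm1\}^N$ with mean $m$.

\begin{lemma}
\label{lem:pert}
Let $0<b<1$ and $0<\epsilon\le1/20$. Suppose that $|m_i|\le1-b$ for all
$i$ in a set $U$. There is a symmetric $1$-subgaussian random vector
$u\in[-b,b]^U$ with
\[
 \E u^\top\Delta u\ge\tfrac12b^2\epsilon^2\|\Delta_{UU}\|_*,\qquad
 \KL(\E_u\pi_{m+u}\,\|\,\pi_m)\le3\epsilon^4N .
\]
\end{lemma}

\begin{proof}
Let $G\sim\mathcal N(0,I+\sgn\Delta_{UU})$ in $\R^U$, and put
$u=b\clip_1(\epsilon G)$. Then $\E G^\top\Delta G=\|\Delta_{UU}\|_*$. By
(F4), the error $\epsilon G-\clip_1(\epsilon G)$ has covariance at most
$4\epsilon^4I$. Hence
\[
 \E u^\top\Delta u
 \ge b^2(\epsilon^2-4\sqrt2\,\epsilon^3-4\epsilon^4)\|\Delta_{UU}\|_*,
\]
which gives the first claim. By Gaussian concentration, $u$ is
$\sqrt2\,b\epsilon$-subgaussian. Let $u'$ be an independent copy. Since
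$1-m_i^2\ge b$ on $U$,
\[
 1+\chi^2(\E_u\pi_{m+u}\,\|\,\pi_m)
 =\E\prod_{i\in U}\Big(1+\frac{u_iu_i'}{1-m_i^2}\Big)
 \le\E e^{\epsilon^2|u'|^2}\le\E e^{\epsilon^4|G|^2}
 \le e^{3\epsilon^4N}.
\]
Now use $\KL\le\log(1+\chi^2)$.
\end{proof}

\begin{proposition}
\label{prop:rigid}
If $\Ltr(J^*+\Delta)\le\Ltr(J^*)+o(N)$, then $\|\Delta\|_*=o(N)$.
\end{proposition}

\begin{proof}
Suppose not. By convexity of $\Ltr$ we may shrink $\Delta$, and assume
along a subsequence that $\|\Delta\|_*=\delta N$ for a fixed $\delta>0$.
We may also assume that exceptional sets $S$ exist. By (\ref{eq:diff})
and Lemma~\ref{lem:match},
\begin{equation}
 \tr\Delta(\Gamma-\hS)\le o(N)\quad\text{for every admissible }\Gamma .
 \label{eq:test}
\end{equation}
Let $\Gamma_0$ be $\hS$ with its $S\times S$ block replaced by
$\Sigma_{SS}$. By (F3), $\|\Gamma_0-\hS\|=o(1)$. It is admissible, with
$\zeta=x_S$ and $x\sim Q^0$.

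\emph{Step 1: $\|\Delta_{SS}\|_*=o(N)$.}
Let $h$ be the field (F2) for $Q^0$. Put $m=\tanh h$ and
$U=\{i\in S:|m_i|\le1-b\}$. Choose the constant $b$ so that
$\Pr(i\notin U)\le1/16$ for every $i\in S$. Let $E$ be the coordinate
projection onto $S\setminus U$. Then
$\|E\Delta_{SS}\|_*^2\le\|\Delta_{SS}\|_*\tr(E|\Delta_{SS}|)$, so
\[
 \E\|\Delta_{UU}\|_*\ge\|\Delta_{SS}\|_*-2\,\E\|E\Delta_{SS}\|_*
 \ge\tfrac12\|\Delta_{SS}\|_* .
\]
Given $h$, draw $u$ from Lemma~\ref{lem:pert} with $\epsilon=1/20$. The
vector $m=\E[x\mid h]$ is $C$-subgaussian by Jensen's inequality, hence
so is $\zeta'=m_S+u\in[-1,1]^S$. As $\Delta$ has zero diagonal,
\[
 \E\zeta'^\top\Delta\zeta'\ge\tr\Delta_{SS}\Sigma_{SS}+c\|\Delta_{SS}\|_* .
\]
Let $\zeta$ equal $\zeta'$ with a small fixed probability $t$, and $x_S$
otherwise. Replacing the $S\times S$ block of $\hS$ by
$\E\zeta\zeta^\top$ gives an admissible matrix. Then (\ref{eq:test})
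proves the claim.

\emph{Step 2: any $o(N)$ singular values of $\Delta$ have sum $o(N)$.}
Let $B$ be symmetric, with $\|B\|\le1$ and rank $o(N)$. For a small
fixed $t$, the matrix $\Gamma_0+t(B-B_{SS})$ is admissible. By
(\ref{eq:test}) and Step~1, $\tr\Delta B\le o(N)$, as claimed. We use
two consequences:
\begin{enumerate}
\item[(U1)] if $\|A\|\le C$ and $\|A\|_*=o(N)$, then $\tr\Delta A=o(N)$;
\item[(U2)] there is $c_0>0$ such that, for large $N$,
$\|\Delta_{UU}\|_*\ge\delta N/2$ whenever $|U^c|\le c_0N$.
\end{enumerate}

\emph{Step 3: reduction to a product measure.}
Apply Lemma~\ref{lem:match} to $\Delta/2$ and $\Gamma_0$. Together with
the hypothesis, it gives
$\E_{Q^*}e^{f/2}\ge e^{-o(N)}(\E_{Q^*}e^f)^{1/2}$. Now let $h$ be the
field (F2) for $Q^*$. The event $|h|^2>CN$ has probability at most
$e^{-2N}$, so it contributes at most $e^{-N}(\E_{Q^*}e^f)^{1/2}$ to the
left side. By the Cauchy--Schwarz inequality there is therefore an $h$
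with $|h|^2\le CN$ such that $\pi=\pi_m$, with $m=\tanh h$, satisfies
\[
 \E_\pi e^{f/2}\ge e^{-o(N)}(\E_\pi e^f)^{1/2}.
\]
Let $\mathcal A=\{f\ge\log\E_\pi e^f-\epsilon_NN\}$, where
$\epsilon_N\to0$ slowly. Its complement contributes at most half of
$\E_\pi e^{f/2}$. Applying Cauchy--Schwarz again gives
$\pi(\mathcal A)\ge e^{-o(N)}$.

\emph{Step 4: the contradiction.}
Under $\pi(\cdot\mid\mathcal A)$ we have
$\log\E e^{v\cdot(x-m)}\le|v|^2/2+o(N)$. Apply (F6) to $x-m$ with
$s^2=2$. The best tilt has $|v|^2=o(N)$. We obtain a law $\sigma$ on
$\mathcal A$, with mean $m'$, such that
\[
 |m'-m|^2=o(N),\qquad \Cov\sigma\preceq2I,\qquad \KL(\sigma\|\pi)=o(N).
\]
Marton's transport inequality \cite[Ch.~8]{BLM} couples $\sigma$ and
$\pi$ at expected Hamming distance $o(N)$. Thus
$\|\Cov\sigma-\Cov\pi\|_*=o(N)$. Since $\Cov\pi$ is diagonal, (U1) gives
\begin{equation}
 \log\E_\pi e^f\le\E_\sigma f+o(N)=f(m')+o(N).
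 \label{eq:upper}
\end{equation}

Because $|h|^2\le CN$, there is a fixed $b>0$ such that
$U=\{i:|m'_i|\le1-b\}$ has $|U^c|\le c_0N$. Take $u$ from
Lemma~\ref{lem:pert} at $m'$. The mixture $\sigma'=\E_u\pi_{m'+u}$ has
mean $m'$, and $\KL(\pi_{m'}\|\pi)\le\KL(\sigma\|\pi)$. Hence
\[
 \KL(\sigma'\|\pi)=\KL(\sigma'\|\pi_{m'})+\KL(\pi_{m'}\|\pi)
 \le3\epsilon^4N+o(N).
\]
The variational principle and (U2) now give
\[
 \log\E_\pi e^f\ge f(m')
 +\big(\tfrac18b^2\epsilon^2\delta-3\epsilon^4\big)N-o(N).
\]
For small $\epsilon$ this contradicts (\ref{eq:upper}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Proposition~\ref{prop:rigid}, the set $\{J:\Ltr(J)\le\Ltr(J^*)\}$ is
bounded for large $N$. So $\hat J$ exists. Let $J$ be $\hat J$, or any
matrix whose training loss is within $o(N)$ of the minimum. The same
proposition gives $\|J-J^*\|_*=o(N)$, which is (\ref{eq:coupl}).

Lemma~\ref{lem:match}, with $\Delta=J-J^*$, $S=\emptyset$ and
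$\Gamma=\hS$, now gives $\Ltr(J)=\Ltr(J^*)+o(N)$. Since
\begin{equation}
 \Lte(J)-\Ltr(J)=\tfrac12\tr J(\hS-\Sigma)
 \label{eq:lin}
\end{equation}
and $\|\hS-\Sigma\|\le C$, also $\Lte(J)=\Lte(J^*)+o(N)$. By
(\ref{eq:Qstar}) and $\E_{Q^0}zz^\top=I$,
\[
 \KL(Q^0\|Q^*)=\log Z^*+\tfrac12\big(\tr W^{-1}+\log\det W-N\big)
 =N\Psi(\alpha)+o(N).
\]
With (\ref{eq:pyth}) this proves (\ref{eq:GE}). The matrix $\hS-\Sigma$
has zero diagonal, so (\ref{eq:lin}) equals
$\frac12(\tr W+\tr W^{-1}-2N)+o(N)$. This is (\ref{eq:gap}). The
estimates hold along every sequence of datasets in $\Omega_N$, so they
are uniform on $\Omega_N$. \qed

\section{Data covered by the theorem}
\label{sec:ex}

\begin{proposition}
\label{prop:ex}
Conditions (A1)--(A3) hold in each of the following cases.
\begin{enumerate}
\item[(E1)] $P$ is the nearest-neighbour ferromagnet on a box of
$\mathbb Z^d$, with free boundary, zero field and any fixed
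$\beta<\beta_c$.
\item[(E2)] $P=Q_{J^0}$ with $\|J^0\|\le\beta$, where $\beta>0$ is fixed
and below an absolute constant. Here $\kappa=1+O(\beta)$.
\item[(E3)] $P=p^{\otimes N/\ell}$, where $p$ is a fixed law on
$\{\pm1\}^\ell$ with $p(x)=p(-x)>0$. Here $\kappa=1$ for all $p$ in a
neighbourhood of the uniform law.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mathcal R(v)=\log\E_Pe^{v\cdot x}-\frac12v^\top\Sigma v$.

\emph{(E1).}
We have $0\le\Sigma_{ij}\le G(i-j)$, where $G$ is the infinite-volume
two-point function and $\chi=\sum G<\infty$ \cite{ABF}. The logarithmic
Sobolev inequality holds uniformly in the box \cite{BD}. It gives (A2),
because the ratios $P(x^i)/P(x)$ are bounded.

In any external field $v$, the FKG inequality and the inequality of
Ding, Song and Sun \cite{DSS} give $0\le\Cov_v(x_i,x_j)\le\Sigma_{ij}$.
The functions $x_i+x_j\pm x_ix_j$ are increasing, so FKG also gives
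$|\Cov_v(x_ix_j,x_k)|\le\Sigma_{ik}+\Sigma_{jk}$. Integrating along the
segment from $0$ to $v$,
\[
 |\partial_i\partial_j\mathcal R(v)|
 \le\min\{G(i-j),\,4\chi\|v\|_\infty\}.
\]
Thus $\|\nabla^2\mathcal R\|\le\chi$ everywhere, and
$\|\nabla^2\mathcal R(v)\|\to0$ as $\|v\|_\infty\to0$, uniformly in $N$.
Given $\delta>0$, choose a polynomial $q$, independent of $N$, with
$\|q(\Sigma)-\Sigma^{-1}\|\le\delta$. For $y\in[-1,1]^N$ we have
$\|q(\Sigma)y\|_\infty\le C(\delta)$. Therefore
\[
 |\mathcal R(\lambda\Sigma^{-1}y)|
 \le|\mathcal R(\lambda q(\Sigma)y)|+C\delta\lambda^2N
 \le C'\delta\lambda^2N
\]
for all small $\lambda$. This is (A3).

\emph{(E2).}
The modified logarithmic Sobolev inequality for Glauber dynamics holds
uniformly when $\lambda_{\max}(J^0)-\lambda_{\min}(J^0)\le1/2$
\cite{AJKPV}. It gives (A2). Use (F2) with $A=J^0+2\beta I$. The field
$h$ has density proportional to $e^{-V}$, where
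\[
 V(h)=\tfrac12h^\top A^{-1}h-\sum_i\log\cosh h_i,\qquad
 \nabla^2V\succeq A^{-1}-I\succeq\frac I{4\beta}.
\]
Its cumulant generating function $\Lambda$ satisfies
$\Lambda(u)=\frac12u^\top(\Cov h)u+\mathcal R(Au)$. By the
Brascamp--Lieb inequality, $\Cov_vx\preceq(I-A)^{-1}$ in every field
$v$. By (F2), $\Sigma\succeq(1-4\beta)I$. This gives the first
inequality in (\ref{eq:kappa}) with constant $1+O(\beta)$. Next,
$|z|^2-N=x^\top(\Sigma^{-1}-I)x$ with $\|\Sigma^{-1}-I\|=O(\beta)$. By
(F1),
\[
 \log\E e^{t(|z|^2-N)/2}\le C\beta N\min(t^2,|t|)\le\tfrac12N\cI(1-t),
 \qquad t<1 .
\]
So (\ref{eq:radial}) is at most one.

For (A3) we use the Helffer--Sj\"ostrand representation \cite{HS}. Tilt
the law of $h$ linearly so that it has mean $m$, and let $\mathsf L$ be
the Langevin generator of the tilted law. Solve
$-\mathsf L\psi=u\cdot(h-m)$, and put $w=\nabla\psi$ and
$H=\nabla^2\psi$. Then $\E w=(\Cov h)u$, and
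\[
 (-\mathsf L+\nabla^2V)w=u,\qquad
 -\mathsf LH+(\nabla^2V)H+H\nabla^2V=-\diag(w_i\,\partial_i^3V).
\]
For $k=2,4$, let $\|\cdot\|_k$ be the $L^k$ norm of the $\ell^k$ norm of
a vector, or of the Schatten $k$-norm of a matrix. Since
$|\partial_i^3V|\le1$, the Feynman--Kac formula shows that $w$ and $H$
are bounded and that $\|H\|_k\le2\beta\|w\|_k$. The $L^k$ Poincar\'e
inequality for each $w_i$ gives $\|w-\E w\|_k\le C\sqrt\beta\,\|H\|_k$.
For small $\beta$, therefore,
\begin{equation}
 \|w-\E w\|_k+\|H\|_k\le\tfrac14\|\E w\|_k .
 \label{eq:HS}
\end{equation}

Let $\Lambda^*$ be the Legendre transform of $\Lambda$, and put
$e=\E w$. For small real $t$, push the tilted law forward by
$h\mapsto h+tw(h)$. The image has mean $m+te$. Its relative entropy with
respect to the tilted law is
\[
 \frac{t^2}2\E\big[w^\top(\nabla^2V)w+\tr H^2\big]
 +\frac{t^3}6\E\Big[\sum_iw_i^3\,\partial_i^3V-2\tr H^3\Big]+O(t^4).
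\]
This is at least
$\Lambda^*(m+te)-\Lambda^*(m)-t\,e\cdot\nabla\Lambda^*(m)$. By Bochner's
identity, both expressions have quadratic term $t^2\Var(u\cdot h)/2$.
Since $t$ can have either sign, their cubic terms agree too.
Polarization, H\"older's inequality and (\ref{eq:HS}) give
\begin{equation}
 |\nabla^3\Lambda^*(m)[e,e,e']|\le C\|e\|_4^2\,|e'|
 \qquad\text{for all }m,e,e'.
 \label{eq:third}
\end{equation}

Now take $m=0$ and $u=A^{-1}\Sigma^{-1}y$. Then
$y_i=\Cov(x_i,u\cdot h)=\E[w_i\operatorname{sech}^2h_i]$. Since
$\E\operatorname{sech}^2h_i\ge1/2$, inequality (\ref{eq:HS}) gives
$\|e\|_4\le4\|y\|_4\le4N^{1/4}$. By (\ref{eq:third}),
$|\nabla\Lambda^*(\lambda e)-\lambda u|\le C\lambda^2\sqrt N$. As
$\nabla\Lambda$ is Lipschitz, it follows that
$|\nabla\Lambda(\lambda u)-\lambda e|\le C\lambda^2\sqrt N$. Integration
yields $|\mathcal R(\lambda\Sigma^{-1}y)|\le C(\beta)\lambda^3N$.

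\emph{(E3).}
Here $Q^0=(q^0)^{\otimes N/\ell}$, where $q^0$ is the m-projection of
$p$. Condition (A2) follows by tensorization, and (A3) by Taylor
expansion in each patch. For a single uniform patch,
$\mathcal R(v)\le-c\min(|v|^4,|v|^2)$. For every symmetric patch law,
$\mathcal R(v)=O(|v|^4)$ near $0$. A sufficiently small change of the
law therefore changes $\mathcal R$ by at most $c\min(|v|^4,|v|^2)$.
Hence $\mathcal R\le0$ for both $p$ and $q^0$ when $p$ is nearly
uniform. The bound of (\ref{eq:radial}) by one follows as in (E2).
\end{proof}

\section{The three components and the optimal model size}
\label{sec:patch}

\subsection{The e-mixture of the trained models}

\begin{corollary}
\label{cor:mix}
Under the hypotheses of Theorem~\ref{thm:main},
\[
 \Big\|\langle\hat J\rangle-J^0+\frac\alpha{1-\alpha}\off\Sigma^{-1}\Big\|_*
 =o(N).
\]
\end{corollary}

\begin{proof}
Let $A$ be deterministic and symmetric with $\|A\|\le1$. Put
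$G=(W+tI)^{-1}$ for a fixed $t>0$. The Sherman--Morrison formula and
(F1) give, in probability,
\[
 \tr A-t\tr AG=\frac1D\sum_j\xi_j^\top AG\xi_j
 =\frac{\tr AG}{1+D^{-1}\tr G}+o(N).
\]
Let $t\to0$ and use (F3). Since $D^{-1}\tr W^{-1}\to\alpha/(1-\alpha)$,
we get $\tr AW^{-1}=(1-\alpha)^{-1}\tr A+o(N)$. By duality,
$\|\langle W^{-1}\rangle-(1-\alpha)^{-1}I\|_*=o(N)$. Now average
(\ref{eq:coupl}).
\end{proof}

\subsection{Closed forms for patch data}

\begin{theorem}[Three-component decomposition]
\label{thm:patch}
Let $P=p^{\otimes N/\ell}$ be as in (E3). Let $q^0$ be the m-projection
of $p$, and let $\Sigma_p$ be its covariance. For $0<\alpha<\kappa^{-2}$,
\begin{align*}
 \mathrm{ME}/N&=\ell^{-1}\KL(p\|q^0),\\
 \mathrm{Data\ bias}/N&\to B(\alpha):=\frac1\ell\log\E_{q^0}
 \exp\Big(-\frac{\alpha}{2(1-\alpha)}\big(x^\top\Sigma_p^{-1}x-\ell\big)\Big),\\
 \mathrm{Variance}/N&\to\Psi(\alpha)-B(\alpha).
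\end{align*}
\end{theorem}

\begin{proof}
Flipping all spins of one patch, in every sample, preserves the law of
the data and the conditioning event in $\langle\cdot\rangle$. The MLE is
equivariant under this flip. So $\langle\hat J\rangle$ is block
diagonal, and so is the remainder $E$ in Corollary~\ref{cor:mix}. Hence
$|x^\top Ex|\le\ell\|E\|_*=o(N)$ on the cube. Up to a factor $e^{o(N)}$,
then, $\bar Q(x)$ is proportional to
$Q^0(x)\exp(-\frac{\alpha}{2(1-\alpha)}x^\top\Sigma^{-1}x)$. This gives
the data bias. The variance follows from (\ref{eq:three}) and
(\ref{eq:GE}).
\end{proof}

By Jensen's inequality, $B(\alpha)>0$ unless $\Sigma_p=I$. The data bias
and the variance thus each depend on the data, although their sum does
not.

\subsection{The optimal number of coupled units}

The model in \cite{Kim} fits a chosen number of directions and pins the
others. For binary units, the counterpart is to couple the first $N_K$
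units fully and to model the rest as independent fair signs. This family
is e-flat.

\begin{corollary}
\label{cor:size}
In case (E3), suppose that $\kappa=1$ and that
$\iota:=\ell^{-1}\KL(q^0\|\mathrm{uniform})$ is positive. Let
$N/D\to\alpha\in(0,\infty)$. Let $N_K\le N$ be a multiple of $\ell$,
with $N_K/D\to s\in(0,1)$. Then
\[
 \frac{\mathrm{GE}}D\to\frac\alpha\ell\KL(p\|q^0)+(\alpha-s)\iota+s\Psi(s).
\]
The limit is strictly convex in $s$. It is minimized at
$s=\min(\alpha,s_*)$, where $s_*\in(0,1)$ is the unique solution of
\begin{equation}
 \frac1{(1-s_*)^2}-1+\log(1-s_*)=2\iota .
 \label{eq:opt}
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the first $N_K$ units. Each remaining
patch costs $\KL(p\|q^0)+\ell\iota$, by (\ref{eq:pyth}). The left side
of (\ref{eq:opt}) is the derivative of $2s\Psi(s)$. It increases
strictly from $0$ to $\infty$ on $(0,1)$.
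\end{proof}

So all units should be coupled when $\alpha\le s_*$. Otherwise the best
number in this range is $s_*D$, whatever the size of the system.

\section{Information-theoretic interpretation}
\label{sec:it}

\subsection{The corrected Akaike criterion}

With $d=\binom N2$, equation (\ref{eq:gap}) says that the code length of
a new sample exceeds the mean code length of the training samples by
\[
 (1+o(1))\,\frac d{D-N}\ \text{ nats}.
\]
Akaike's penalty \cite{Akaike} is $d/D$. Replacing $D$ by $D-N$ is, to
leading order, the small-sample correction known for Gaussian models
\cite{HT,BT}. Theorem~\ref{thm:main} extends it to Boltzmann machines.
Misspecification requires no further correction at this order.

\subsection{Entropy of the fitted model}

Moment matching gives $H(Q_{\hat J})=\Ltr(\hat J)$ and
$H(Q^0)=\Lte(J^0)$, where $H$ is the Shannon entropy. So (\ref{eq:GE})
and (\ref{eq:gap}) imply
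\begin{equation}
 H(Q_{\hat J})=H(Q^0)
 -\frac N2\Big[1+\frac{1-\alpha}\alpha\log(1-\alpha)\Big]+o(N).
 \label{eq:ent}
\end{equation}
A pairwise maximum-entropy fit therefore underestimates $H(Q^0)$ by an
amount that can be computed from $N$ and $D$ alone.

\section{Discussion}
\label{sec:disc}

The Marchenko--Pastur integral that gives the data error of a Gaussian
model also gives the data error of a binary Boltzmann machine trained by
exact maximum likelihood. Three limits of this result should be noted.

\paragraph{The range of $\alpha$.}
When $\kappa=1$ the theorem covers every $\alpha<1$. For $\alpha>1$ the
matrix $\hS$ is singular and the MLE does not exist. When $\kappa>1$ we
do not claim that $\kappa^{-2}$ is sharp. Some restriction depending on
the data is necessary. The deficit in (\ref{eq:ent}) approaches $N/2$ as
$\alpha\to1$, and entropy is non-negative. So the conclusions of the
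theorem must fail at some $\alpha<1$ whenever $\limsup H(Q^0)/N<1/2$.
The location of that transition remains open.

\paragraph{Bias and variance for connected data.}
In cases (E1) and (E2) we determine the sum of data bias and variance,
and the couplings of the e-mixture in trace norm. We do not evaluate the
two terms separately. That would require control of the low-rank part of
the remainder in Corollary~\ref{cor:mix}, which symmetry supplies for
patch data.

\paragraph{Critical data and hidden units.}
Condition (A2) excludes critical and ordered phases. Our argument also
uses convexity of the training loss, which is lost when the trained
model has hidden units.

\end{document}
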